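\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator*{\argmin}{argmin}

\title{An Information Criterion for When a Diffusion Has Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion process on a dataset exhibits clusters at some times and not at others. We characterize the former times without assuming that any clusters exist. Let $I(t)$ be the mutual information between two positions of a stationary Markov chain that are $t$ steps apart, and let $\Delta(t)=I(t)-I(2t)$. Define the loss of a clustering at time $t$ to be the entropy of the later label given the earlier one, plus the part of $I(t)$ that the labels fail to retain. We prove that the least possible loss lies between $\Delta(t)$ and $272\,\Delta(t)$. This holds for every finite stationary chain, and on general state spaces when the transition kernel has a density and $I(1)<\infty$. Reversibility is not required. Moreover, a single random hierarchy of clusterings attains the upper bound in expectation at every time. On $n$ points it follows that some hierarchy has total loss at most $272\log n$ over all dyadic times. For finite chains we also construct one deterministic hierarchy whose loss is within a factor $O\big((\log\log(e^e+1/\Delta(t)))^4\big)$ of the optimum at every time. The main tool is a refinement of Pinsker's inequality for Markov chains with three links.
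\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion methods cluster a dataset by running a random walk on it \cite{CL,MM}. After $t$ steps the walk has forgotten some features of its starting point and still remembers others. One hopes that what it remembers is the label of a cluster. The time $t$ then acts as a scale, and increasing it should produce coarser clusterings.

Murphy and Polk \cite{MP} formalized this picture in their Multiscale Environment for Learning by Diffusion (MELD). They start from a list of latent clusterings and attach to each an interval of times during which diffusion distances separate it. Their M-LUND algorithm clusters the data at geometrically spaced times and returns the clustering that is most central in variation of information (VI). They close with three problems. The first is to remove the dependence on the worst one-step probability of leaving a cluster, since this quantity empties their intervals when clusters overlap. The second is to locate the informative times before any clustering is done. The third is to obtain a theory that does not depend on the sample size and makes sense in the continuum. In addition, hierarchical structure enters their theory as a hypothesis.

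Behind these problems is one question. \emph{Given only the diffusion, at which times does a good clustering exist, and can the good clusterings be arranged in a hierarchy?} We answer it, up to a universal constant, when clusterings are judged by entropy and mutual information.

\subsection{Major Contributions}

Let $(\xi_t)$ be the stationary walk, let $I(t)=I(\xi_0;\xi_t)$, and let $\C(x)$ be the label of $x$ in a clustering $\C$. We measure the quality of $\C$ at time $t$ by the loss
\begin{equation}\label{eq:loss}
\Loss_t(\C)=H\big(\C(\xi_t)\,\big|\,\C(\xi_0)\big)+\Big[I(\xi_0;\xi_t)-I\big(\C(\xi_0);\C(\xi_t)\big)\Big].
\end{equation}
The first term is a separation condition: it is small when the later label can be predicted from the earlier one. The second is a coherence condition: it is small when the walk remembers nothing but the label.

Our first contribution is a formula for the best loss (Theorem \ref{thm:main}). For every finite stationary chain, and for every chain with a transition density and $I(1)<\infty$,
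\[
I(t)-I(2t)\;\le\;\inf_{\C}\Loss_t(\C)\;\le\;272\,\big(I(t)-I(2t)\big)\qquad(t\ge1).
\]
Thus good clusterings exist exactly where the curve $I$ is flat on a logarithmic time axis. The constant does not depend on the number of points, the number of clusters or their sizes. There is no additive error, so the formula keeps its force when the loss is small. The criterion involves only averages under the stationary distribution, and it can be evaluated before any clustering is chosen.

Our second contribution concerns hierarchy. One random family of nested clusterings satisfies the upper bound in expectation at all times (Theorem \ref{thm:main}). It is produced by an algorithm that uses neither a threshold nor a number of clusters. Consequently, every chain on $n$ points has a hierarchy whose loss exceeds $\epsilon$ at no more than $272\epsilon^{-1}\log n$ dyadic times, however long the chain takes to mix (Corollary \ref{cor:total}). For finite chains we also give a deterministic hierarchy with a guarantee at every individual time, at the price of a power of an iterated logarithm (Theorem \ref{thm:det}). We do not know whether that factor can be removed.

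Finally, we show that clusterings of small loss are essentially unique, and that the VI between two of them can be read off the curve $I$ (Proposition \ref{prop:VI}).

\subsection{Notation and Outline}

Logarithms are natural and time lags are positive integers. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, $\TV$ for total variation distance (with values in $[0,1]$), and $h$ for the binary entropy function. Table \ref{tab:notation} lists the remaining notation.

Section \ref{sec:background} reviews earlier work. Section \ref{sec:curve} states the main theorems and relates the loss to VI and to the MELD data model. Section \ref{sec:alg} gives the algorithm and proves the theorems. Section \ref{sec:conclusion} lists open problems.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Meaning}\\ \hline\hline
$X$, $\bP$, $\pi$ & State space, transition kernel, stationary distribution\\ \hline
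$\Delta(s,u)$, $\Delta(t)$ & $I(s)-I(s+u)$ and $I(t)-I(2t)$\\ \hline
$e_t(\C)$ & Escape entropy $H(\C(\xi_0)\mid\xi_{-t})$\\ \hline
$r_t(\C)$ & Residual information $I(\xi_0;\xi_{-t}\mid\C(\xi_0))$\\ \hline
$\beta(U;W)$ & $\TV$ between the law of $(U,W)$ and the product of its marginals\\ \hline
$\eta(x)$ & $x\log(e/x)$ for $0<x\le1$, with $\eta(0)=0$\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Background}\label{sec:background}

\subsection{Background on Diffusion and Nearly Reducible Markov Chains}\label{sec:setting}

We work in the following setting throughout. The set $X$ is a standard Borel space, and $\bP$ is a Markov kernel on $X$ with stationary distribution $\pi$. We assume that $\bP(x,dy)=p_1(x,y)\pi(dy)$ for a measurable density $p_1$, and we write $p_t$ for the density of $\bP^t$. The chain $(\xi_t)_{t\in\mathbb Z}$ is stationary, and we assume $I(1)<\infty$. The main example is a set of $n$ points with $\pi>0$. There these assumptions hold automatically, and $I(1)\le\log n$.

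A \emph{clustering} is a countable measurable partition $\C$ of $X$ with $H(\C):=H(\C(\xi_0))<\infty$. A \emph{hierarchy} is a family of clusterings $(\C_t)_{t\ge1}$ such that $\C_s$ refines $\C_t$ whenever $s\le t$.

Let $X$ be finite and $\bP$ irreducible. The guarantees of \cite{MM,CDH,MP} rest on Meyer's stochastic complement $\mathbf S$ of $\bP$ with respect to a clustering $\C$ \cite{Meyer}. When the blocks of $\mathbf S$ are primitive, its powers converge to the matrix $\mathbf S^\infty$ whose row at $x$ is $\pi(\cdot\mid\C(x))$. The MELD interval $\mathcal I_\epsilon$ of $\C$ consists of times at which Meyer's estimate gives $\|\bP^t-\mathbf S^\infty\|_\infty<\epsilon$. Its right endpoint is $\epsilon/(2\delta)$, where $\delta$ is twice the largest probability, over all points, of changing cluster in one step.

Other work relates diffusion hierarchies to the cluster tree of a density \cite{Hashemian}. In the converse direction, higher-order Cheeger inequalities produce $K$ disjoint sets of small conductance from $K$ small Laplacian eigenvalues of a reversible chain \cite{LOT}. Their optimal form loses a factor $\sqrt{\log K}$ \cite{Li}. These inequalities concern separation for a prescribed number of sets. Our question involves both separation and coherence at a prescribed time.

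\subsection{Background on Information-Theoretic Clustering}

The VI between two clusterings is the metric $\VI(\C,\C')=H(\C\mid\C')+H(\C'\mid\C)$ of Meil\u{a} \cite{Meila}. We compute it for a point drawn from $\pi$, whereas \cite{MP} draws the point uniformly.

The objective (\ref{eq:loss}) is not new. Since
\[
\Loss_t(\C)=I(t)-2\Big[I\big(\C(\xi_0);\C(\xi_t)\big)-\tfrac12H(\C)\Big],
\]
minimizing it is the same as maximizing the regularized autoinformation of Faccin, Schaub and Delvenne \cite{FSD} with penalty weight $1/2$. They relate autoinformation to the likelihood of a block model and optimize it by a heuristic search. To our knowledge, neither the order of the optimal loss nor a guarantee across times was known.

The case $\Delta(t)=0$ belongs to the classical theory of common information \cite{GK}. Approximate common information can be extracted from long blocks of independent copies of suitable random variables \cite{MMRV}, whereas a clustering must be a function of a single state. For a single pair of variables, Wentworth and Lorell \cite{WL} asked whether an approximate randomized common part can be made deterministic at the cost of a constant factor. This is a close relative of our problem at one fixed time. We recall an informal announcement of a proof, which also used shared exponential clocks; we have not verified it and do not use it.

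For a random walk on a finite abelian group, $\Delta(t)$ is the entropic doubling constant of the $t$-step increment. Inverse theorems for that constant produce algebraic structure \cite{Tao,GGMT}. Theorem \ref{thm:main} has the same form. It requires no group, and its conclusion is only a partition.

\subsection{Background on the Poisson Functional Representation}\label{sec:poisson}

We use the following construction of Li and El Gamal \cite{LEG}. Let $Z$ be a Poisson process on $X\times(0,\infty)$ with intensity $\pi\otimes\mathrm{Leb}$. Given a probability density $p$ with respect to $\pi$, the \emph{point selected by $p$} is the first coordinate $W$ of the point $(w,\tau)\in Z$ that minimizes $\tau/p(w)$. Let $S$ be the minimum value.

The map $(w,\tau)\mapsto(w,\tau/p(w))$ sends the points with $p(w)>0$ to a Poisson process with intensity $(p\pi)\otimes\mathrm{Leb}$. Hence the minimizer is almost surely unique, and:
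\begin{enumerate}[(P1)]
\item $W$ has density $p$, the variable $S$ is exponential with mean $1$, and the two are independent.
\item Given $(W,S)$, the other points of $Z$ form a Poisson process with intensity $\pi\otimes\mathrm{Leb}$ on $\{(w,\tau):\tau>Sp(w)\}$.
\end{enumerate}

\begin{definition}
A \emph{$T$-step selection map} is the random map $F:X\to X$ that sends $x$ to the point selected by $p_T(x,\cdot)$. The same process $Z$ is used for every $x$. If there is no unique minimizer, $F(x)$ is the first coordinate of the point of $Z$ with least $\tau$.
\end{definition}

Thus $F(x)$ has law $\bP^T(x,\cdot)$, the range of $F$ is countable, and points with similar rows tend to have the same image. The entropy bound of \cite{LEG} for this construction contains an additive constant. A bound of that kind cannot show that a loss is small, and removing the constant is the main task of Section \ref{sec:alg}.

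\section{The Information Curve of a Diffusion}\label{sec:curve}

\begin{definition}
The \emph{information curve} is $I(t)=I(\xi_0;\xi_t)$. Its \emph{drops} are $\Delta(s,u)=I(s)-I(s+u)$ and $\Delta(t)=\Delta(t,t)$. The \emph{loss} $\Loss_t(\C)$ is given by (\ref{eq:loss}). The \emph{escape entropy} and the \emph{residual information} of $\C$ are
\[
e_t(\C)=H\big(\C(\xi_0)\mid\xi_{-t}\big),\qquad r_t(\C)=I\big(\xi_0;\xi_{-t}\mid\C(\xi_0)\big).
\]
\end{definition}

Our main results are the next two theorems. Their upper bounds are proved in Section \ref{sec:alg}.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:setting}, every clustering $\C$ satisfies $\Loss_t(\C)\ge\Delta(t)$ for all $t\ge1$. Conversely, there is a random hierarchy $(\C_t)_{t\ge1}$ such that
\[
\E\,\Loss_t(\C_t)\le272\,\Delta(t)\qquad\text{for all }t\ge1.
\]
In particular, $\Delta(t)\le\inf_\C\Loss_t(\C)\le272\,\Delta(t)$.
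\end{theorem}

\begin{theorem}\label{thm:det}
Let $\psi(x)=x\big(\log\log(e^e+1/x)\big)^4$, with $\psi(0)=0$. There is a universal constant $C$ such that every stationary chain on a finite set has a deterministic hierarchy with $\Loss_t(\C_t)\le C\,\psi(\Delta(t))$ for all $t\ge1$.
\end{theorem}

Murphy and Polk describe the times between their intervals as transition regions, and expect these to be brief when the data are well structured. The next corollary bounds the number of poorly clustered scales for every dataset.

\begin{corollary}\label{cor:total}
There is a deterministic hierarchy with $\sum_{j\ge0}\Loss_{2^j}(\C_{2^j})\le272\,I(1)$. If $|X|=n$, its loss therefore exceeds $\epsilon$ at no more than $272\epsilon^{-1}\log n$ dyadic times. If $I(t)\to0$, then this sum is at least $I(1)$ for every family of clusterings, nested or not.
\end{corollary}
\begin{proof}
The series $\sum_j\Delta(2^j)$ telescopes to $I(1)-\lim_tI(t)$. Sum both bounds of Theorem \ref{thm:main}, and choose a realization whose total loss is at most the mean.
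\end{proof}

\subsection{Basic Properties of the Curve and the Loss}

The first lemma says that $I$ is non-increasing and convex. This is standard; see \cite{KV} for walks on groups.

\begin{lemma}\label{lem:convex}
We have $\Delta(s,u)=I(\xi_0;\xi_s\mid\xi_{-u})$ and $\Delta(t)=I(\xi_0;\xi_{-t}\mid\xi_t)$. The drop $\Delta(s,u)$ is non-increasing in $s$ and non-decreasing in $u$. Moreover, $\Delta(s,ku)\le k\Delta(s,u)$ for every integer $k\ge1$.
\end{lemma}
\begin{proof}
By the Markov property and the chain rule,
\[
I(s)=I(\xi_{-u},\xi_0;\xi_s)=I(s+u)+I(\xi_0;\xi_s\mid\xi_{-u}).
\]
Expanding $I(t)=I(\xi_{-t};\xi_0,\xi_t)$ in the same way gives the second identity. Hence $I$ is non-increasing, which gives monotonicity in $u$. Data processing, conditionally on $\xi_{-u}$, gives monotonicity in $s$. Finally, $\Delta(s,ku)=\sum_{i=0}^{k-1}\Delta(s+iu,u)\le k\Delta(s,u)$.
\end{proof}

\begin{lemma}\label{lem:loss}
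Fix a clustering $\C$ and omit it from the notation $e_t$, $r_t$, $\Loss_t$.
\begin{enumerate}[(a)]
\item $H(\C)=I(t)+e_t-r_t$. Moreover, $e_t$ is non-decreasing and $r_t$ is non-increasing in $t$.
\item $\Delta(t)\le\Loss_t$, and $\Loss_{kt}\le2k\Loss_t$ for every integer $k\ge1$.
\item $e_t+r_t\le\Loss_t\le e_t+3r_t+2\Delta(t)$.
\item If $t\le s\le3t$, then $\Loss_t\le3\Loss_s+8\Delta(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $c_s=\C(\xi_s)$ and $A_t=H(c_t\mid c_0)$. Then $\Loss_t=I(t)-H(\C)+2A_t$, and $A_t\le\Loss_t$ by data processing. Also $A_{s+t}\le H(c_s\mid c_0)+H(c_{s+t}\mid c_s)=A_s+A_t$.

(a) Since $c_0$ is a function of $\xi_0$, we have $r_t=I(t)-I(c_0;\xi_{-t})=I(t)-H(\C)+e_t$. The sequence $\xi_{-t-1},\xi_{-t},\xi_0$ is Markov, and it remains so given $c_0$. Both monotonicity claims follow by data processing.

(b) We have $I(2t)\ge I(c_0;c_{2t})\ge H(\C)-2A_t$, which is the first claim. The second follows from $\Loss_{kt}\le\Loss_t+2(k-1)A_t$.

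(c) By (a) and stationarity,
\[
\Loss_t-e_t-r_t=2(A_t-e_t)=2I(c_t;\xi_0\mid c_0).
\]
This is non-negative and at most $2I(\xi_t;\xi_0\mid c_0)=2\big(I(t)-I(c_0;\xi_t)\big)$. Moreover,
\[
I(c_0;\xi_{-t})\le I(c_0;\xi_t)+I(c_0;\xi_{-t}\mid\xi_t)\le I(c_0;\xi_t)+\Delta(t).
\]
Therefore $I(t)-I(c_0;\xi_t)\le r_t+\Delta(t)$, which proves (c).

(d) By (a), (c) and Lemma \ref{lem:convex},
\[
e_t+r_t=I(t)-H(\C)+2e_t\le I(t)-I(s)+e_s+r_s\le2\Delta(t)+\Loss_s.
\]
Insert this in the bound $\Loss_t\le3(e_t+r_t)+2\Delta(t)$.
\end{proof}

Part (b) is the lower bound in Theorem \ref{thm:main}. Parts (a) and (c) give $|H(\C)-I(t)|\le\Loss_t(\C)$. So on a flat stretch of the curve, $e^{I(t)}$ is the effective number of clusters.

\subsection{The Variation of Information Between Good Clusterings}

\begin{prop}\label{prop:VI}
For any clusterings $\C,\C'$ and any times $s\le t$,
\[
\big|\VI(\C,\C')-\big(I(s)-I(t)\big)\big|\le\Loss_s(\C)+\Loss_t(\C').
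\]
\end{prop}
\begin{proof}
Put $e=e_s(\C)$, $r=r_s(\C)$, $e'=e_t(\C')$ and $r'=r_t(\C')$. Since $\VI(\C,\C')=H(\C)-H(\C')+2H(\C'\mid\C)$, Lemma \ref{lem:loss}(a) gives
\[
\VI(\C,\C')-\big(I(s)-I(t)\big)=e-r-e'+r'+2H(\C'\mid\C).
\]
On the other hand,
\[
0\le H(\C'\mid\C)\le H\big(\C'(\xi_0)\mid\xi_{-s}\big)+I\big(\C'(\xi_0);\xi_{-s}\mid\C(\xi_0)\big)\le e'+r.
\]
So the difference is at most $e+r+e'+r'$ in absolute value. Apply Lemma \ref{lem:loss}(c).
\end{proof}

Taking $s=t$ shows that two clusterings of small loss at the same time are close in VI. In particular, the hierarchy of Theorem \ref{thm:main} approximates every good clustering: for any fixed $\C$ and $t$,
\begin{equation}\label{eq:recover}
\E\,\VI(\C,\C_t)\le273\,\Loss_t(\C).
\end{equation}
The proposition also explains the selection rule of M-LUND. When all sampled clusterings have small loss, the one at the median time is nearly a barycenter.

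\begin{corollary}
Let $N=2k-1$, let $t_1\le\dots\le t_N$, and let $\C^{(i)}$ have loss $\epsilon_i$ at time $t_i$. Then
\[
\frac1N\sum_i\VI(\C^{(k)},\C^{(i)})\le\inf_\C\frac1N\sum_i\VI(\C,\C^{(i)})+\epsilon_k+\frac2N\sum_i\epsilon_i .
\]
\end{corollary}
\begin{proof}
Let $M=\sum_i|I(t_i)-I(t_k)|$. By Proposition \ref{prop:VI}, the sum on the left is at most $M+N\epsilon_k+\sum_i\epsilon_i$. For any $\C$, the triangle inequality and the same proposition give
\[
\sum_i\VI(\C,\C^{(i)})\ge\sum_{i<k}\VI(\C^{(i)},\C^{(N+1-i)})\ge M-\sum_i\epsilon_i.\qedhere
\]
\end{proof}

\subsection{Comparison to the MELD Data Model}

Small loss is an averaged form of Meyer's conclusion that $\bP^t$ is close to $\mathbf S^\infty$.

\begin{prop}\label{prop:meyer}
Let $|X|=n$ and let $d=\sum_x\pi(x)\,\TV\big(\bP^t(x,\cdot),\pi(\cdot\mid\C(x))\big)$.
\begin{enumerate}[(a)]
\item If $d\le1/2$, then $\Loss_t(\C)\le3\big(h(d)+d\log n\big)$.
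\item If $\bP$ is reversible and $t$ is even, then $d\le\sqrt{\Loss_t(\C)/2}+\Loss_t(\C)/\log2$.
\end{enumerate}
\end{prop}
\begin{proof}
We keep the notation $c_s$, $A_t$ from the proof of Lemma \ref{lem:loss}.

(a) Given $\xi_0$, couple $\xi_t$ optimally with a point $\xi'$ of law $\pi(\cdot\mid\C(\xi_0))$. Then $\Prob(c_t\ne c_0)\le\Prob(\xi_t\ne\xi')=d$. By Fano's inequality, both $A_t$ and $H(\xi'\mid\xi_t)$ are at most $h(d)+d\log n$. It remains to note that
\[
I(t)-H(\C)=H(\xi'\mid\xi_0)-H(\xi_t\mid\xi_0)\le H(\xi'\mid\xi_t).
\]

(b) The matrix $J_{ab}=\Prob(c_0=a,c_t=b)$ is symmetric and positive semidefinite. Hence for $a\ne b$,
\[
\pi(a)\pi(b)\ge(J_{aa}+J_{ab})(J_{bb}+J_{ab})\ge\big(\sqrt{J_{aa}J_{bb}}+J_{ab}\big)^2\ge4J_{ab}^2 .
\]
Since $A_t=\sum_{a,b}J_{ab}\log\big(\sqrt{\pi(a)\pi(b)}/J_{ab}\big)$, it follows that $\Prob(c_0\ne c_t)\le A_t/\log2$.

Define $\mu(x,y)=J_{ab}\,\pi(x\mid a)\,\pi(y\mid b)$ for $x\in a$ and $y\in b$. The relative entropy of the law of $(\xi_0,\xi_t)$ with respect to $\mu$ is the bracket in (\ref{eq:loss}). The total variation distance from $\mu$ to the law $\pi(x)\pi(y\mid\C(x))$ is $\Prob(c_0\ne c_t)$. Pinsker's inequality and the triangle inequality finish the proof.
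\end{proof}

By (a), a MELD clustering has loss $O(\epsilon\log(n/\epsilon))$ at the positive integer times in $\mathcal I_\epsilon$. By (\ref{eq:recover}), our hierarchy recovers it to the same order in expected VI. Part (b) and Theorem \ref{thm:main} give a converse to Meyer's estimate that is free of $n$. For a reversible chain and even $t$, some clustering has $d=O(\sqrt{\Delta(t)})$.

The loss also detects clusterings that MELD omits. Take two complete graphs with loops, each on $m$ vertices, and add a vertex adjacent to one vertex of each. Assign the new vertex to either side. Then $\delta=1$, so $\mathcal I_\epsilon$ contains no positive integer when $\epsilon<1$. Yet $d=O(m^{-2})$ at $t=1$, and so the loss is $O(m^{-2}\log m)$.

\section{Hierarchical Clustering by Coupled Diffusion}\label{sec:alg}

\subsection{The Clustering Algorithm}

We start a walker at every point and move all walkers with shared randomness, in rounds of $1,2,4,\dots$ steps. Walkers that meet stay together. Formally, let $F_j$ be a $2^j$-step selection map for each $j\ge0$, built from independent Poisson processes $Z_j$. Put
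\begin{equation}\label{eq:hierarchy}
G_j=F_j\circ\dots\circ F_0,\qquad\C_t=\text{the partition of $X$ into the level sets of }G_{\lceil\log_2(3t)\rceil}.
\end{equation}
These partitions are nested by construction. When $X$ is finite, only the first Poisson point above each $y\in X$ matters, and the construction becomes Algorithm \ref{alg:main}. With dense matrix squaring, each level and each dyadic value of $I$ costs $O(n^3)$ arithmetic operations.

\begin{algorithm}[h]
\caption{Hierarchical clustering by coupled diffusion}\label{alg:main}
\KwIn{$\bP$ (transition matrix), $J$ (last level)}
\KwOut{$J+1$ nested clusterings}
Set $G(x)=x$ for every $x\in X$\;
\For{$j=0,\dots,J$}{
Draw independent exponential variables $(E_y)_{y\in X}$ of mean $1$\;
Set $F(x)=\argmin_yE_y/\bP^{2^j}(x,y)$ for every $x$ in the range of $G$\;
Replace $G$ by $F\circ G$ and output its level sets\;
}
\end{algorithm}

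Each walker, viewed alone, follows the original chain. This is why errors do not accumulate from one level to the next. The difficulty lies in the escape entropy. A label that is mispredicted with probability $x$ can cost about $\eta(x)=x\log(e/x)$, and Pinsker's inequality bounds $x$ only by a multiple of $\sqrt{\Delta(t)}$. We must gain both a square and a logarithm.

\subsection{An Inequality for Three Links}

The function $\eta$ is increasing and concave on $[0,1]$. Its tangent at $e^{-\lambda}$ gives
\begin{equation}\label{eq:tangent}
\eta(x)\le\lambda x+e^{-\lambda}\qquad(\lambda\ge0).
\end{equation}

\begin{lemma}\label{lem:links}
Let $U_0,U_1,U_2,U_3$ be a Markov chain, not necessarily homogeneous, with $k_i=I(U_{i-1};U_i)<\infty$. Then
\[
\text{(a)}\quad\beta(U_0;U_2)\le\sqrt{k_1k_2},\qquad\qquad\text{(b)}\quad\eta\big(\beta(U_0;U_3)\big)\le2k_2+\sqrt{2k_1k_3}.
\]
\end{lemma}
\begin{proof}
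All integrals below are taken with respect to products of the marginal laws. Let $f_i$ be the density of $(U_{i-1},U_i)$ with respect to the product of its marginals, and let $g_i=f_i-1$. Each $g_i$ integrates to zero in either variable. Put
\[
a(y)=\tfrac12\int|g_1(x,y)|\,dx,\qquad b_i(z)=\tfrac12\int|g_i(z,w)|\,dw\quad(i=2,3).
\]
These are total variation distances between a conditional law and a marginal law. They lie in $[0,1]$, and Pinsker's inequality gives $\int a^2\le k_1/2$ and $\int b_i^2\le k_i/2$.

(a) The density of $(U_0,U_2)$ is $1+\int g_1(x,y)g_2(y,z)\,dy$. Hence $\beta(U_0;U_2)\le2\int ab_2\le\sqrt{k_1k_2}$ by the Cauchy--Schwarz inequality.

(b) The density of $(U_0,U_3)$ is $1+\iint g_1(x,y)g_2(y,z)g_3(z,w)\,dy\,dz$. Hence $\beta=\beta(U_0;U_3)$ satisfies
\[
\beta\le2\iint a(y)\,b_3(z)\,|f_2(y,z)-1|\,dy\,dz .
\]
Young's inequality states that $sf\le f\log f-f+e^s$ for $f\ge0$ and real $s$. Apply it with $s=\pm\sigma$, where $\sigma\ge0$, and use $e^{-\sigma}+\sigma\le e^\sigma-\sigma$. This gives
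\[
\sigma|f-1|\le(f\log f-f+1)+(e^\sigma-1-\sigma).
\]
Take $f=f_2(y,z)$ and $\sigma=\lambda a(y)b_3(z)$ with $\lambda\ge0$. The first term on the right integrates to $k_2$. Since $a(y)b_3(z)\le1$, the power series of the exponential bounds the second term by $e^\lambda a(y)^2b_3(z)^2$. Integrating, we obtain $\lambda\beta\le2k_2+\frac12e^\lambda k_1k_3$. By (\ref{eq:tangent}),
\[
\eta(\beta)\le2k_2+\tfrac12e^\lambda k_1k_3+e^{-\lambda}.
\]
If $0<k_1k_3\le2$, choose $e^{-\lambda}=\sqrt{k_1k_3/2}$. If $k_1k_3=0$, let $\lambda\to\infty$. If $k_1k_3>2$, the claim follows from $\eta\le1$.
\end{proof}

Two links do not suffice to gain the logarithm. Let $U_0$ be a fair bit, and let $U_1$ equal $U_0$ with probability $\epsilon$ and be erased otherwise. Let $U_2$ equal $U_1$, with an erasure replaced by a fresh fair bit. Then $k_1=k_2=\epsilon\log2$, while $\beta(U_0;U_2)=\epsilon/2$.

\subsection{The Entropy of One Selection}

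The next lemma describes the selected point by its rank in a list, as in \cite{LEG} and in the Poisson matching lemma of Li and Anantharam \cite{LA}. We keep track of the total variation distance so that the bound vanishes with the dependence.

\begin{lemma}\label{lem:rank}
Let $U$ be independent of $Z$, let $p_U$ be a density depending measurably on $U$, and let $W$ be the point selected by $p_U$. Then
\[
H(W\mid Z)\le2I(U;W)+7\,\eta\big(\beta(U;W)\big).
\]
\end{lemma}
\begin{proof}
Let $q=\E p_U$ be the density of $W$, so that $q(W)>0$ almost surely. List the points of $Z$ with $q(w)>0$ in increasing order of $\tau/q(w)$. Let $R$ be the position of the selected point in this list. Then $W$ is a function of $(R,Z)$, and so $H(W\mid Z)\le H(R)$.

Condition on $U$ and write $p=p_U$. Put $d=\int(q-p)_+\,d\pi$ and $\rho=p(W)/q(W)$. A point $(w,\tau)$ precedes the selected one exactly when $\tau<S\rho q(w)$. By (P1) and (P2),
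\begin{equation}\label{eq:rank}
\E[R-1\mid U,W]=\int(\rho q-p)_+\,d\pi\le(\rho-1)_++d .
\end{equation}
Write $\beta=\beta(U;W)$, so that $\E d=\beta$.

By (\ref{eq:rank}) and Jensen's inequality, $\E[\log R\mid U,W]\le(\log\rho)_++d$. Also $\E\log\rho=I(U;W)$, and
\[
\E[(-\log\rho)_+\mid U]\le\E[(1/\rho-1)_+\mid U]\le d.
\]
Therefore $\E\log R\le I(U;W)+2\beta$.

By (\ref{eq:rank}) and Markov's inequality,
\[
\Prob(R>1\mid U,W)\le\min\{1,(\rho-1)_+\}+d\le2(1-1/\rho)_++d.
\]
Since $\E[(1-1/\rho)_+\mid U]=\int(p-q)_+\,d\pi=d$, the probability $\theta=\Prob(R>1)$ is at most $3\beta$.

Compare the law of $R$ with the law that gives mass $1-\theta$ to $1$ and mass $\theta/(k(k-1))$ to each $k\ge2$. Entropy is at most cross-entropy, so
\[
H(R)\le h(\theta)+2\,\E\log R\le h(\theta)+2I(U;W)+4\beta .
\]
Finally, $h(\theta)\le\eta(\theta)\le3\eta(\theta/3)\le3\eta(\beta)$ and $\beta\le\eta(\beta)$.
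\end{proof}

We now combine the two lemmas. The key observation is that, once an earlier position of the walk is known, each later link carries only a drop of the information curve.

\begin{prop}\label{prop:selection}
Let $u,r\ge1$ and $T\ge3r$. Let $(V,U)$ have the law of $(\xi_{-u},\xi_0)$. Let $F$ be a $T$-step selection map built from a process $Z$ independent of $(V,U)$. Then
\begin{equation}\label{eq:sel1}
H(F(U)\mid V,Z)\le26\,\Delta(r,u+2r).
\end{equation}
Moreover, for every $\lambda\ge0$,
\begin{equation}\label{eq:sel2}
H(F(U)\mid V,Z)\le2\Delta(T,u)+7\lambda\sqrt{\Delta(r,u)\,\Delta(T-r,u+r)}+7e^{-\lambda}.
\end{equation}
\end{prop}
\begin{proof}
By (P1), the triple $(V,U,F(U))$ has the law of $(\xi_{-u},\xi_0,\xi_T)$. Let $b(v)$ be the value of $\beta(\xi_0;\xi_T)$ under the conditional law given $\xi_{-u}=v$. Apply Lemma \ref{lem:rank} given $V=v$ and average over $v$. By Lemma \ref{lem:convex},
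\begin{equation}\label{eq:sel0}
H(F(U)\mid V,Z)\le2\Delta(T,u)+7\,\E\,\eta(b(V)).
\end{equation}

Given $\xi_{-u}=v$, the sequence $\xi_0,\xi_r,\xi_{2r},\xi_T$ is Markov. Averaged over $v$, the mutual informations of its three links are
\[
\Delta(r,u),\qquad\Delta(r,u+r),\qquad\Delta(T-2r,u+2r).
\]
By Lemma \ref{lem:convex}, each of these is at most $\Delta(r,u+2r)$, and so is $\Delta(T,u)$. Lemma \ref{lem:links}(b) and the Cauchy--Schwarz inequality give $\E\,\eta(b(V))\le(2+\sqrt2)\Delta(r,u+2r)$. Since $2+7(2+\sqrt2)<26$, this proves (\ref{eq:sel1}).

Next apply Lemma \ref{lem:links}(a) to $\xi_0,\xi_r,\xi_T$ given $\xi_{-u}=v$. After averaging,
\[
\E\,b(V)\le\sqrt{\Delta(r,u)\,\Delta(T-r,u+r)}.
\]
Now (\ref{eq:sel2}) follows from (\ref{eq:tangent}) and (\ref{eq:sel0}).
\end{proof}

The residual information is easier to control.

\begin{lemma}\label{lem:residual}
Let $G:X\to X$ be a random map with countable range, built from randomness $Z$ that is independent of the chain. Suppose that $(\xi_{-t},G(\xi_0))$ has the law of $(\xi_{-t},\xi_s)$. Then the partition $\C$ into the level sets of $G$ satisfies $\E\,r_t(\C)\le\Delta(t,s)$.
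\end{lemma}
\begin{proof}
We have $\E\,r_t(\C)=I(t)-I(G(\xi_0);\xi_{-t}\mid Z)$. Since $Z$ is independent of $\xi_{-t}$,
\[
I(G(\xi_0);\xi_{-t}\mid Z)=I(G(\xi_0),Z;\xi_{-t})\ge I(G(\xi_0);\xi_{-t})=I(t+s).\qedhere
\]
\end{proof}

\subsection{Performance Guarantees for the Random Hierarchy}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Lemma \ref{lem:loss}(b). For the upper bound we use the partitions (\ref{eq:hierarchy}), with the processes $Z_i$ independent of the chain. Fix $t$ and let $j=\lceil\log_2(3t)\rceil$, so that $3t\le2^j<6t$.

Each $Z_i$ is independent of $(\xi_{-t},\xi_0,Z_0,\dots,Z_{i-1})$. By (P1) and induction on $i$, the pair $(\xi_{-t},G_i(\xi_0))$ has the law of $(\xi_{-t},\xi_{2^{i+1}-1})$.

Apply (\ref{eq:sel1}) with
\[
V=\xi_{-t},\qquad U=G_{j-1}(\xi_0),\qquad F=F_j,\qquad r=t,\qquad u=t+2^j-1<7t.
\]
Conditioning reduces entropy, so by Lemma \ref{lem:convex},
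\[
\E\,e_t(\C_t)=H\big(F_j(U)\mid V,Z_0,\dots,Z_j\big)\le H\big(F_j(U)\mid V,Z_j\big)\le26\,\Delta(t,9t)\le234\,\Delta(t).
\]
In particular $H(\C_t)\le I(t)+e_t(\C_t)$ is almost surely finite, so $\C_t$ is a clustering. By Lemma \ref{lem:residual},
\[
\E\,r_t(\C_t)\le\Delta(t,2^{j+1}-1)\le\Delta(t,12t)\le12\,\Delta(t).
\]
Lemma \ref{lem:loss}(c) now gives $\E\,\Loss_t(\C_t)\le(234+36+2)\Delta(t)=272\,\Delta(t)$.
\end{proof}

\subsection{Performance Guarantees for a Deterministic Hierarchy}

One realization of (\ref{eq:hierarchy}) may be poor at a few times. To control all times at once, we choose a clustering separately at each of a sparse set of scales and take common refinements. A new scale is introduced only when the slope of $I$ has fallen by a constant factor. A similar thinning is used to optimize all concave costs simultaneously in network design \cite{GP}.

\begin{proof}[Proof of Theorem \ref{thm:det}]
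The letter $C$ denotes universal constants.

\emph{Step 1: scales and checkpoints.} By Lemma \ref{lem:convex}, the slope $\sigma(t)=\Delta(t,1)$ is non-increasing, and $\Delta(s,u)\le u\sigma(s)$. The slopes are summable, so they tend to $0$.

Let $t_1=1$ and write $\sigma_j=\sigma(t_j)$. If $\sigma_j>0$, let $t_{j+1}$ be the least $t$ with $\sigma(t)\le\sigma_j/4$. If $\sigma_j=0$, let $j$ be the last scale and put $t_{j+1}=\infty$.

For each integer $m\ge0$, let $s_{j,m}$ be the least integer $s\ge t_j$ with $s\sigma_j\ge\exp(-2^m)$. If $\sigma_j=0$, put $s_{j,m}=t_j$ instead. Write $x_{j,m}=s_{j,m}\sigma_j$.

\emph{Step 2: one clustering for each scale.} Let $\B_i$ be the partition into the level sets of a $3t_i$-step selection map. We claim that for $j\le i$ and $d=i-j$,
\begin{equation}\label{eq:cross}
\E\,e_{s_{j,m}}(\B_i)\le78\,x_{j,m}\,w_{m,d},\qquad\text{where }w_{m,d}=\min\{1,\,2^{-d}(2^m+d)\}.
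\end{equation}
Write $s=s_{j,m}$ and $x=x_{j,m}$. Apply Proposition \ref{prop:selection} with $u=s$, $r=t_j\le s$ and $T=3t_i$. Since $\Delta(t_j,s+2t_j)\le3x$, inequality (\ref{eq:sel1}) gives the bound $78x$. This settles the case $\sigma_j=0$.

Suppose that $\sigma_j>0$. Since $\sigma_i\le4^{-d}\sigma_j$,
\[
\Delta(3t_i,s)\le4^{-d}x,\qquad\Delta(t_j,s)\le x,\qquad\Delta(3t_i-t_j,s+t_j)\le2\cdot4^{-d}x .
\]
Take $\lambda=2^m+d$, so that $e^{-\lambda}\le2^{-d}x$. Then (\ref{eq:sel2}) gives the bound $(9+7\sqrt2\,\lambda)2^{-d}x\le78\lambda2^{-d}x$. This proves (\ref{eq:cross}).

Lemma \ref{lem:residual} also gives $\E\,r_{t_i}(\B_i)\le3t_i\sigma_i$. Consider
\[
\frac{r_{t_i}(\B_i)}{3t_i\sigma_i}+\sum_{j\le i}\sum_{m\ge0}\frac{1}{(m+i-j+1)^3}\cdot\frac{e_{s_{j,m}}(\B_i)}{78\,x_{j,m}\,w_{m,i-j}} .
\]
A term with denominator zero is omitted, since its numerator vanishes almost surely. The mean of this expression is at most $1+\sum_{k\ge1}k^{-2}<3$. We can therefore fix each $\B_i$ so that, for all $j\le i$ and $m\ge0$,
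\begin{equation}\label{eq:fixed}
r_{t_i}(\B_i)\le9t_i\sigma_i,\qquad e_{s_{j,m}}(\B_i)\le234\,(m+i-j+1)^3\,w_{m,i-j}\,x_{j,m}.
\end{equation}

\emph{Step 3: common refinements.} Let $\D_j$ be the common refinement of all $\B_i$ with $i\ge j$. Then $\D_j$ refines $\D_{j+1}$. Again write $s=s_{j,m}$ and $x=x_{j,m}$. Conditional entropy is subadditive, so (\ref{eq:fixed}) gives
\[
e_s(\D_j)\le234\,x\sum_{d\ge0}(m+d+1)^3w_{m,d}\le C(m+1)^4x .
\]
Here we used $w_{m,d}\le1$ for $d\le m$, and $w_{m,m+k}\le2^{-k}(2+k)$ for $k\ge1$.

Refining a clustering cannot increase $r_s(\C)=I(s)-I(\C(\xi_0);\xi_{-s})$. Hence, by Lemma \ref{lem:loss}(a),
\[
r_s(\D_j)\le r_s(\B_j)\le r_{t_j}(\B_j)\le9x.
\]
Also $\Delta(s)\le x$. By Lemma \ref{lem:loss}(c),
\begin{equation}\label{eq:checkpoint}
\Loss_{s_{j,m}}(\D_j)\le C(m+1)^4\,s_{j,m}\,\sigma_j .
\end{equation}

\emph{Step 4: all times.} Given $t$, choose $j$ with $t_j\le2t<t_{j+1}$ and put $\C_t=\D_j$. This defines a hierarchy. Let $y=t\sigma_j$. The definition of $t_{j+1}$ gives $\sigma_j\le4\sigma(2t)$, and so $y\le4t\sigma(2t)\le4\Delta(t)$.

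Let $m\ge0$ be least with $y\ge\exp(-2^m)$, and take $m=0$ if $y=0$. Then $s=s_{j,m}$ is at most $2t$, and the minimality of $m$ gives $(m+1)^4y\le C\psi(y)$. Let $k=\lceil t/s\rceil$, so that $t\le ks\le3t$. By Lemma \ref{lem:loss}(d), Lemma \ref{lem:loss}(b) and (\ref{eq:checkpoint}),
\[
\Loss_t(\C_t)\le3\Loss_{ks}(\D_j)+8\Delta(t)\le6k\,\Loss_s(\D_j)+8\Delta(t)\le C(m+1)^4y+8\Delta(t).
\]
Differentiation shows that $\psi$ is increasing. Moreover, $\psi(4z)\le4\psi(z)$ and $z\le\psi(z)$. Since $y\le4\Delta(t)$, the right side is at most $C\psi(\Delta(t))$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

The drop $I(t)-I(2t)$ determines, up to a universal factor, the least loss with which a diffusion can be clustered at time $t$. Where the drop is small, the height of the curve gives the entropy of the clustering, and differences in height give the VI between clusterings at different times. For this loss, hierarchical structure need not be assumed: a random hierarchy is within a constant factor of optimal, in expectation, at every time. These statements allow overlapping clusters, do not involve $n$, and apply to continuum diffusions with a density and finite $I(1)$.

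Several questions remain. We have not shown that a deterministic hierarchy can be within a constant factor of optimal at every time, since Theorem \ref{thm:det} loses a power of $\log\log(1/\Delta(t))$ when the drop is small. We have not tried to optimize the constant $272$. Our guarantees do not assert that LUND itself finds a clustering of small loss, and our algorithm uses dense matrix powers. A nearly linear-time implementation on sparse graphs would be valuable. Finally, the theory applies to a finite sample and to a continuum model separately, and it would be useful to know how fast the information curve of the former converges to that of the latter.

\end{document}
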